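\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\df}{\operatorname{def}}

\title{Minimax Quantile Bounds with an Optimised Prior:\\
Which Information Measures Suffice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neyman--Pearson metaconverse for minimax quantiles has relaxations
based on Maximal Leakage, Sibson mutual information, $f$-divergences and
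Amemiya norms. For a fixed prior they can differ greatly. We determine
which differences remain when each bound uses its own best prior.
In every model and at every confidence level, Maximal Leakage recovers at
least half of the radius certified by the full metaconverse, and the
constant is sharp. A fixed $f$-divergence or Young function does the same,
after a model-independent change of confidence level, if and only if it
satisfies the Orlicz condition $\nabla_2$ and, for divergences, two
nondegeneracy conditions. Thus $\chi^2$ always suffices, while the
Kullback--Leibler divergence does not.

For exact recovery from i.i.d.\ observations we also prove achievability.
In every finite model, with no symmetry assumption, Maximal Leakage under a
uniform prior on a subset locates the minimax weak and strong converse
thresholds to within a factor $1+o(1)$ in sample size. The bounds do not
depend on the number of hypotheses. In contrast, every divergence or Young
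function of growth index one misses the sample size by an unbounded factor
on a suitable sequence of models.
\end{abstract}

\section{Introduction}

Consider an observation $X$ whose law depends on an unknown point $\theta$
of a pseudo-metric space. The minimax quantile $\cM(\delta)$ is the
smallest radius within which $\theta$ can be located with probability
$1-\delta$, uniformly in $\theta$~\cite{MVS}. Esposito~\cite{Esp} bounds it
from below by drawing the parameter $W$ from a prior $\pi$ and testing the
joint law $P_{WX}$ against a product law $\pi Q$. The level of the test is
the largest prior mass of a ball. Relaxing this metaconverse gives a
hierarchy of bounds, one for each information measure. The examples
in~\cite{Esp} suggest that the measure must be matched to the problem.
Maximal Leakage, for instance, is exact for symmetric exact recovery, but
it is trivial in an approximate-recovery problem where a finite Sibson
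order gives a strong converse.

Such comparisons hold the prior fixed. In a minimax problem, however, the
prior is only a device of the proof, and different measures may call for
different priors. We therefore ask: \emph{once the prior is optimised,
which information measures are as strong as the metaconverse, and how close
do they come to the minimax risk?}

Most of the hierarchy collapses. Any prior can be replaced by a uniform
prior on a finite packing for which Maximal Leakage gives at least as good
a bound, at half the radius. The distinction that remains concerns the
growth of the convex function defining the measure. If a packing of $M$
points is decoded with probability $s$, the likelihood ratio can be kept
below $sM$, whereas perfect decoding requires the value $M$. A measure
works in all models precisely when it can tell $sM$ from $M$, uniformly
in $M$.

\subsection{Contributions}

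\begin{enumerate}
\item We show that the optimised metaconverse and the optimised Maximal
Leakage bound certify the same quantile up to a factor two
(Theorem~\ref{thm:packing}). At a common radius, on a parameter space of
size $N$, their success bounds differ by a factor
$O(\log N/\log\log N)$ (Theorem~\ref{thm:same}). Both statements are sharp
(Example~\ref{ex:sharp}). In particular, the separation between Sibson
information and Maximal Leakage in~\cite{Esp} disappears when the prior is
free (Section~\ref{sec:approx}).

\item We characterise the $f$-divergences and Young functions that match
the metaconverse in all models (Theorem~\ref{thm:complete}). For every
function of growth index one, we construct models in which no prior gives
a useful bound, although recovery needs arbitrarily many samples
(Theorem~\ref{thm:slow}).

\item We prove that the metaconverse is attained, to first order in the
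sample size, in every finite i.i.d.\ exact-recovery problem
(Theorem~\ref{thm:exact} and Corollary~\ref{cor:threshold}). General
conditions for attainment are asked for in the conclusion of~\cite{Esp},
whose Theorem~4.1 assumes that the MAP rule is an equaliser. Without that
assumption, some increase in sample size is necessary
(Example~\ref{ex:poly}).
\end{enumerate}

These results concern what each method can prove. The priors they supply
need not be easy to find or to compute with, so adapting the measure to a
convenient prior remains useful in practice.

\subsection{Related work}

\paragraph{Fano-type bounds.}
Versions of Fano's inequality for $f$-divergences appear
in~\cite{Gus,Gun}, and small-ball versions for general priors
in~\cite{DW,CGZ,XR}. Venkataramanan and Johnson~\cite{VJ} show in several
problems that R\'enyi divergences improve on Fano's inequality. Chen et
al.~\cite{CGZ} compare the Kullback--Leibler, $\chi^2$ and Hellinger bounds
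under a uniform prior. They observe that when their Hellinger bound
succeeds, a two-point prior also does. We are not aware of an earlier
classification of the bounds after optimisation over all priors.

\paragraph{Tightness of metaconverses.}
The metaconverse comes from channel coding~\cite{PPV}. Vazquez-Vilar et
al.~\cite{VV} show that it gives the exact Bayes error of an $M$-ary test
when the reference law of the hypothesis is uniform. The bound
of~\cite{Esp} uses the prior as reference law, and the two need not agree
when the prior is not uniform. Our achievability theorem shows that
non-uniform priors gain nothing to first order in the sample size. Barman
and Fawzi~\cite{BF} round the coding metaconverse to a good code, greedily
or at random. We use the same two standard devices to obtain a code that is
hard to decode.

\paragraph{Tools.}
The achievability proof uses Finner's inequality~\cite{Fin} and reverse
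hypercontractivity~\cite{MOS}. Smoothing a decision rule by the latter is
an idea of Liu et al.~\cite{LvHV}. The models of Theorem~\ref{thm:slow} are
built from finite groups without short coset cycles, which are due to
Otto~\cite{Otto}. We prove the special case we need by his method.

\section{Preliminaries}

\subsection{Models and success bounds}

A model consists of a separable pseudo-metric space $(\Theta,d)$, with a
$\sigma$-field containing the balls, and laws $P_\theta$ with jointly
measurable densities $p_\theta$ relative to a $\sigma$-finite measure
$\mu$. The loss is $d$, and estimators may be randomised. The zero--one
loss is the discrete metric. For a prior $\pi$ and $\rho>0$, the small-ball
probability is
\[
L=L_\pi(\rho):=\sup_{\vartheta\in\Theta}\pi\{\theta:d(\vartheta,\theta)<\rho\}>0 .
\]
A test is a function $\varphi(\theta,x)\in[0,1]$. Its power is
$\E_{P_{WX}}\varphi$, and its size under $Q$ is $\E_{\pi Q}\varphi$.
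The metaconverse~\cite[Theorem~3.1]{Esp} states that no estimator has loss
below $\rho$ with $P_{WX}$-probability greater than
\[
b_\NP(\pi,\rho):=\inf_Q\,\sup\{\E_{P_{WX}}\varphi:\E_{\pi Q}\varphi\le L\}.
\]

\subsection{Information measures}

Maximal Leakage~\cite{IWK} is given by
$e^{\cL(W\to X)}=\int\operatorname{ess\,sup}_{\theta}p_\theta\dd\mu$, the
essential supremum being taken under $\pi$. If $\pi$ has finite support
$V$, this integral equals
\[
\Lambda(V):=\int\max_{\theta\in V}p_\theta\dd\mu .
\]
The ratio $\Lambda(V)/|V|$ is the best probability of identifying a uniform
element of $V$. Sibson mutual information is
$I_\alpha=\inf_QD_\alpha(P_{WX}\|\pi Q)$, with $D_\alpha$ the R\'enyi
divergence. It satisfies $I_\alpha\le\cL(W\to X)$.

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put
$f(0):=f(0+)$. Subtracting a multiple of $t-1$ does not change the
divergence $D_f$, so we always take $f\ge0$. Write
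\[
d_f(p\|u):=uf\Bigl(\frac pu\Bigr)+(1-u)f\Bigl(\frac{1-p}{1-u}\Bigr).
\]
For $p\ge u$, this is non-decreasing in $p$ and non-increasing in $u$.

Let $\Phi$ be a finite-valued Young function, with complementary function
$\Psi$. The Amemiya norm and the generalised inverse of $\Psi$ are
\[
\|Z\|_\Phi:=\inf_{\lambda>0}\frac{1+\E\,\Phi(\lambda|Z|)}{\lambda},
\qquad
\Psi^{-1}(u)=\inf_{t>0}\frac{u+\Phi(t)}{t}.
\]
The relaxations in~\cite[Section~3]{Esp} are
\begin{align*}
b_\cL&:=Le^{\cL(W\to X)},
&b_f&:=\inf_Q\,\sup\{p\in[L,1]:d_f(p\|L)\le D_f(P_{WX}\|\pi Q)\},\\
b_\alpha&:=(Le^{I_\alpha})^{(\alpha-1)/\alpha},
&b_\Phi&:=\inf_Q\frac{\|Z_Q\|_\Phi}{\Psi^{-1}(1/L)} .
\end{align*}
Here $\alpha>1$ and $Z_Q:=\mathrm dP_{WX}/\mathrm d(\pi Q)$. The last
infimum is over those $Q$ for which $Z_Q$ exists, with the norm taken under
$\pi Q$. Each relaxation is at least $b_\NP$, by H\"older's inequality or
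data processing; for $b_\Phi$ see~\eqref{eq:amemiya-test}.

\begin{definition}[Optimised bounds]
For $\mathsf B\in\{\NP,\cL,\alpha,f,\Phi\}$, let
\[
s_{\mathsf B}(\rho):=\inf_\pi b_{\mathsf B}(\pi,\rho),
\qquad
\cM_{\mathsf B}(\delta):=\sup\{\rho>0:s_{\mathsf B}(\rho)<1-\delta\},
\]
with $\sup\emptyset=0$. Thus $\cM_{\mathsf B}(\delta)$ is the best lower
bound on $\cM(\delta)$ that method $\mathsf B$ can certify.
\end{definition}

\begin{definition}[Growth indices]
For $F=f$ or $F=\Phi$, let
\[
i_-(F):=\liminf_{t\to\infty}\frac{tF'(t)}{F(t)},
\qquad
i_+(F):=\limsup_{t\to\infty}\frac{tF'(t)}{F(t)} .
\]
Left and right derivatives give the same values, and $i_-\ge1$. If $f$
vanishes on $[1,\infty)$, set $i_\pm(f):=1$. The condition $i_-(F)>1$ is
the $\nabla_2$ condition of Orlicz space theory~\cite{RR}.
\end{definition}

\section{Main Results}\label{sec:main}

The theorems of this section are proved in Appendix~\ref{app}. Call a set
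\emph{$\rho$-separated} if its points are at pairwise distance at least
$\rho$.

\begin{theorem}\label{thm:packing}
In every model and for every $\rho>0$,
\begin{equation}\label{eq:packing}
s_\cL(\rho/2)\le\inf_V\frac{\Lambda(V)}{|V|}\le s_\NP(\rho),
\end{equation}
where $V$ ranges over the nonempty finite $\rho$-separated sets.
Consequently, for every $\delta\in(0,1)$,
\[
\cM_\cL(\delta)\le\cM_\NP(\delta)\le2\cM_\cL(\delta).
\]
If $d$ satisfies the ultrametric inequality, the infimum
in~\eqref{eq:packing} equals both $s_\cL(\rho)$ and $s_\NP(\rho)$.
\end{theorem}

The confidence level is the same on both sides. Since
$b_\alpha\le b_\cL^{(\alpha-1)/\alpha}$, and
$(1-\delta)^c\le1-c\delta$ for $c\in(0,1)$, any single Sibson order also
suffices.

\begin{corollary}
In every model,
$\cM_\alpha\bigl(\frac{\alpha-1}{\alpha}\delta\bigr)\ge\frac12\cM_\NP(\delta)$
for all $\alpha>1$ and $\delta\in(0,1)$.
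\end{corollary}

When exponents or sharp constants matter, the radius cannot be halved. One
can instead pay a small factor in probability. Let $\kappa_N$ be the least
integer $\kappa$ with $\kappa!>2^{\kappa+1}N$, so that
$\kappa_N\sim\log N/\log\log N$.

\begin{theorem}\label{thm:same}
If $|\Theta|=N$, then
$s_\NP(\rho)\le s_\cL(\rho)\le2\kappa_N\,s_\NP(\rho)$ for every $\rho>0$.
\end{theorem}

\begin{example}[Sharpness of both comparisons]\label{ex:sharp}
Let $q\ge5$ be prime, and let $\Theta$ be the set of lines through the
origin in $\mathbb F_q^{q+1}$. Its size $N$ satisfies
$q\sim\log N/\log\log N$. Two distinct lines are at distance $1$ if they
are orthogonal, and at distance $2$ otherwise. The observation is $\theta$
with probability $1/q$, and an erasure otherwise.

For the uniform prior, $L_\pi(2)\le2/q$. Taking $Q$ to be the point mass at
the erasure gives $s_\NP(2)\le3/q$. Now let $\pi$ be any prior, with
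support $V$, and let $\rho>1$. Any $q$ lines are orthogonal to a common
line, so $L_\pi(\rho)\ge\min\{1,q/|V|\}$. Since
$\Lambda(V)=1+(|V|-1)/q$, we get $b_\cL\ge1$. Hence
$s_\cL(2)\ge(q/3)s_\NP(2)$. Moreover, $\cM_\NP(\delta)=2$ for
$\delta<1-3/q$, whereas $\cM_\cL\le1$ at every confidence level.
\end{example}

We now turn to general divergences and Young functions.

\begin{definition}[Completeness]
A method $\mathsf B$ is \emph{complete} if, for every $\delta\in(0,1)$,
there are $\delta'\in(0,1)$ and $c>0$ such that
$\cM_{\mathsf B}(\delta')\ge c\,\cM_\NP(\delta)$ in every model.
\end{definition}

\begin{theorem}\label{thm:complete}
The Amemiya method with Young function $\Phi$ is complete if and only if
$i_-(\Phi)>1$. The $f$-divergence method is complete if and only if
\[
i_-(f)>1,\qquad f(0)<\infty,\qquad f\text{ is not affine on }[0,2].
\]
For a complete method one can take $c=1/2$, and $\delta'\to1$ as
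$\delta\to1$.
\end{theorem}

The $\chi^2$ divergence, all power divergences of order above one, and the
Bennett-type function of~\cite{Esp} are therefore complete. Total
variation, Hellinger and Kullback--Leibler are not. One might hope that an
incomplete method still gives the right sample size up to a constant. The
next theorem rules this out for every function of index one, including
functions that grow as fast as $t^{1+1/\log\log t}$.

\begin{theorem}\label{thm:slow}
Let $F=f$ or $F=\Phi$ satisfy $i_+(F)=1$. For every $n\ge1$ and
$\varepsilon\in(0,1/4]$, there is a finite i.i.d.\ model with zero--one
loss such that:
\begin{enumerate}
\item with $n$ observations, $s_\cL(1)\le\varepsilon$, so the minimax
probability of exact recovery is at most $\varepsilon$;
\item with any positive number of observations, even a single one,
$b_F(\pi,\rho)\ge1-3\varepsilon$ for every prior $\pi$ and every $\rho$.
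\end{enumerate}
\end{theorem}

\section{Applications}

\subsection{Exact recovery: Maximal Leakage without symmetry}

Let $\Theta$ be finite, let the loss be zero--one, and let the observations
be i.i.d. Write $\Lambda_n$ for the $n$-sample version of $\Lambda$, and
set
\[
S_n^\star:=\sup_{\widehat\theta}\min_{\theta\in\Theta}
P_\theta^{\otimes n}\{\widehat\theta=\theta\},
\qquad
s_n:=\min_{\emptyset\ne V\subseteq\Theta}\frac{\Lambda_n(V)}{|V|}.
\]
By Theorem~\ref{thm:packing}, $s_n$ is the common value of the optimised
metaconverse and the optimised Maximal Leakage bound. Both sequences are
non-decreasing, and $S_n^\star\le s_n$. At a fixed sample size, the bound
can miss a constant error probability entirely.

\begin{example}\label{ex:poly}
Let $\Theta$ consist of the polynomials over $\mathbb F_q$ of degree less
than $n$, and one further point $*$. Under a polynomial $\theta$, an
observation is $(U,\theta(U))$ with $U$ uniform on $\mathbb F_q$. Under
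$*$, it is uniform on $\mathbb F_q^2$. The $n$ first coordinates are
distinct except with probability at most $n^2/q$. When they are distinct,
a uniformly random polynomial is indistinguishable from $*$. Thus
$S_n^\star\le1/2+n^2/q$. Given $V$, consider the rule that outputs the
interpolating polynomial if it is unique and lies in $V$, and outputs $*$
otherwise. Under $*$ it errs with probability at most $|V|q^{-n}$. Hence
$s_n\ge1-n^2/q-q^{-n}$, which tends to one as $q\to\infty$.
\end{example}

A small fraction of additional observations always closes this gap.

\begin{theorem}\label{thm:exact}
For every finite model and all integers $k,m\ge1$,
\begin{align}
1-S^\star_{(k+1)m}&\le(k+1)\bigl\{2(1-s_{km})+(1-s_{km})^{1/k}\bigr\},
\label{eq:weak}\\
(s_{km})^{k(k+1)^2}&\le\sqrt{10(k+1)\,S^\star_{(k+3)m}}+e^{-m/3}.
\label{eq:strong}
\end{align}
In particular,
$\frac16(1-S_{2n}^\star)\le1-s_n\le1-S_n^\star$ for every $n$.
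\end{theorem}

The estimator first discards hypotheses at random, so that the likelihoods
of the remaining ones tend to be geometrically spread. It then ranks the
survivors by likelihood. We use two known inequalities for non-negative
functions of independent coordinates.

\begin{itemize}
\item \emph{Finner's inequality}~\cite{Fin}. If each coordinate is an
argument of at most $k$ of the functions $u_0,\dots,u_k$, then
$\E\prod_iu_i\le\prod_i(\E u_i^k)^{1/k}$.
\item \emph{Reverse hypercontractivity}~\cite{MOS}. Let $T_\tau a(y)$ be
the mean of $a$ after each coordinate of $y$ is independently resampled
with probability $\tau\in(0,1)$. Then
$\E\log T_\tau a\ge\tau^{-1}\log\E a^\tau$.
\end{itemize}

\begin{proof}
Put $n:=km$, $s:=s_n$ and $\varepsilon:=1-s$. In this proof, $p_\theta$
denotes the $n$-sample density.

\emph{Step 1: trimmed densities.}
We claim that there are functions $q_\theta\ge0$ with
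\begin{equation}\label{eq:hall}
\int q_\theta=s,
\qquad
\sum_{\theta\in V}q_\theta(y)\le\max_{\theta\in V}p_\theta(y)
\quad\text{for all }y\text{ and all nonempty }V .
\end{equation}
Let $G_\theta:=\{(y,v):0<v<p_\theta(y)\}$, with Lebesgue measure in $v$.
The union of these sets over $\theta\in V$ has measure
$\Lambda_n(V)\ge s|V|$. Apply the max-flow min-cut theorem to the bipartite
graph joining each $\theta$ to the cells inside $G_\theta$ of the finite
partition that these sets generate. It gives functions $\phi_\theta\ge0$,
supported on $G_\theta$, with integral $s$ and $\sum_\theta\phi_\theta\le1$.
Then $q_\theta(y):=\int\phi_\theta(y,v)\dd v$ satisfies~\eqref{eq:hall}.
Set $a_\theta:=q_\theta/p_\theta\in[0,1]$, with $0/0=0$. Note that
$\E_\theta a_\theta=s$ and $\int(p_\theta-q_\theta)=\varepsilon$.

\emph{Step 2: a summability estimate.}
Fix the true parameter $\theta$. For $\zeta\ne\theta$, let
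\[
u_\zeta:=a_\theta a_\zeta\1\{p_\zeta>p_\theta\},
\qquad
w_\zeta:=\E_\theta u_\zeta=\int q_\theta a_\zeta\1\{p_\zeta>p_\theta\}.
\]
We show that
\begin{equation}\label{eq:sum}
\sum_{\zeta\ne\theta}w_\zeta^{1+1/k}\le(k+1)\varepsilon^{1/k}.
\end{equation}
On $\{p_\zeta>p_\theta\}$, \eqref{eq:hall} gives
$q_\theta\le p_\zeta-q_\zeta$. Hence $w_\zeta\le\varepsilon$.

Next let $U\subseteq\Theta\setminus\{\theta\}$ satisfy
$c:=|U|\varepsilon\ge1$. Put $\Delta:=\sum_{\zeta\in U}(p_\zeta-q_\zeta)$,
so that $\int\Delta=c$. At a point where $q_\theta>0$, list the members of
$U$ with $p_\zeta>p_\theta$ as $\zeta_1,\dots,\zeta_l$, in non-decreasing
order of likelihood. Let
$C_i:=q_\theta+q_{\zeta_1}+\dots+q_{\zeta_i}$. By~\eqref{eq:hall},
$C_i\le p_{\zeta_i}$ for $i\ge1$. Therefore, if $l\ge1$,
\[
a_{\zeta_i}\le1-\frac{C_{i-1}}{C_i}\le\log\frac{C_i}{C_{i-1}},
\qquad
C_{l-1}\le p_{\zeta_l}-q_{\zeta_l}\le\Delta .
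\]
Summing over $i<l$ and using $a_{\zeta_l}\le1$ gives
\[
\sum_{i=1}^la_{\zeta_i}\le1+\log\frac{\Delta}{q_\theta}
\le\log c+\frac{\Delta}{c\,q_\theta}.
\]
The last expression is non-negative, so it also bounds the sum when $l=0$.
Integrating against $q_\theta$ yields $\sum_{\zeta\in U}w_\zeta\le1+\log c$.

Together, the two estimates show that any $j$ of the $w_\zeta$ sum to at
most $\int_0^j\min\{\varepsilon,1/v\}\dd v$. By weak majorisation and
Jensen's inequality, the left side of~\eqref{eq:sum} is at most
\[
\int_0^\infty\min\{\varepsilon,1/v\}^{1+1/k}\dd v=(k+1)\varepsilon^{1/k}.
\]

\emph{Step 3: counting rivals.}
From a pool of i.i.d.\ observations, form $n$-tuples $Y_0,\dots,Y_k$. The
indices are chosen independently of the data and are distinct within each
tuple, and no index lies in all $k+1$ tuples. Given the data, let each
$\zeta\in\Theta$ \emph{survive} independently with probability
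$\prod_ia_\zeta(Y_i)$. A \emph{rival} is a survivor $\zeta\ne\theta$ whose
likelihood on the whole pool is at least that of $\theta$. We claim that
the number $R$ of rivals satisfies
\begin{equation}\label{eq:rivals}
\E_\theta[R\,\1\{\theta\text{ survives}\}]\le(k+1)(\varepsilon+\varepsilon^{1/k}).
\end{equation}

First fix $i$ and count the rivals with $p_\zeta(Y_i)\le p_\theta(Y_i)$.
The likelihood ratio of $\zeta$ to $\theta$ on the rest of the pool has
mean at most one. Given $Y_i$, Markov's inequality shows that the ratio on
the whole pool reaches one with probability at most
$p_\zeta(Y_i)/p_\theta(Y_i)$. Moreover, $\zeta$ survives with probability
at most $a_\zeta(Y_i)$ whatever the other observations are. The expected
number of these rivals is therefore at most
\[
\int\sum_{\zeta\ne\theta}q_\zeta\1\{p_\zeta\le p_\theta\}
\le\int(p_\theta-q_\theta)=\varepsilon,
\]
by~\eqref{eq:hall}. Summing over $i$ gives the first term
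of~\eqref{eq:rivals}.

Every other rival has $p_\zeta(Y_i)>p_\theta(Y_i)$ for all $i$. The
probability that this holds and that both $\zeta$ and $\theta$ survive is
$\E_\theta\prod_iu_\zeta(Y_i)$. By Finner's inequality and $u_\zeta\le1$,
it is at most $w_\zeta^{1+1/k}$. Now~\eqref{eq:sum}
proves~\eqref{eq:rivals}.

\emph{Step 4: proof of~\eqref{eq:weak}.}
Split $(k+1)m$ observations into $k+1$ equal blocks, and let $Y_i$ omit
block $i$. Output a survivor of largest likelihood. The true parameter
survives with probability at least $1-(k+1)\varepsilon$. If it survives, it
is selected unless it has a rival. Thus~\eqref{eq:rivals}
gives~\eqref{eq:weak}.

\emph{Step 5: proof of~\eqref{eq:strong}.}
Start from the same tuples. Independently with probability
$\tau:=1/(k(k+1))$, replace each entry of each tuple by a new observation.
Given the original blocks, the modified tuples are independent. If new
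observations were unlimited, $\theta$ would survive with probability
\[
\E_\theta\prod_{i=0}^kT_\tau a_\theta(Y_i)
\ge\exp\Bigl\{\sum_{i=0}^k\E_\theta\log T_\tau a_\theta(Y_i)\Bigr\}
\ge s^{(k+1)/\tau},
\]
by Jensen's inequality, reverse hypercontractivity and
$a_\theta^\tau\ge a_\theta$. The number of replacements is binomial with
mean $m$. It exceeds the $2m$ spare observations with probability at most
$e^{-m/3}$, and in that case we output an arbitrary parameter.

Put $g:=s^{k(k+1)^2}-e^{-m/3}$. We may assume that $g>0$. With probability
at least $g$, the spare observations suffice and $\theta$ survives. Let
$J:=\lceil4(k+1)/g\rceil\le5(k+1)/g$. The right side of~\eqref{eq:rivals}
is at most $2(k+1)$. By Markov's inequality, with probability at least
$g/2$ the preceding event holds and also $R<J$. Order the survivors by
decreasing likelihood, and output the one in a uniformly random position in
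$\{1,\dots,J\}$, if there is one. For every $\theta$, this succeeds with
probability at least $g/(2J)\ge g^2/(10(k+1))$. This
proves~\eqref{eq:strong}.
\end{proof}

\begin{corollary}\label{cor:threshold}
Consider any sequence of finite models indexed by $n\to\infty$. Fix
$\eta\in(0,1)$, put $n':=\lfloor(1-\eta)n\rfloor$, and compute $S_n^\star$
and $s_{n'}$ in the $n$th model.
\begin{enumerate}
\item If $\limsup S_n^\star<1$, then $\limsup s_{n'}<1$.
\item If $S_n^\star\to0$, then $s_{n'}\to0$.
\item If $S_n^\star\to0$ exponentially in $n$, then so does $s_{n'}$,
possibly at a smaller rate.
\end{enumerate}
The first two statements also hold with $s_{n'}$ replaced by the optimised
bound of any complete $f$-divergence or Young function.
\end{corollary}

\begin{proof}
Choose $k$ with $k/(k+3)>1-\eta$, and let $m:=\lfloor n/(k+3)\rfloor$. Then
$km\ge n'$ for large $n$. Apply Theorem~\ref{thm:exact} and monotonicity in
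the sample size. The last assertion follows from
Theorem~\ref{thm:complete}, because under zero--one loss the bounds do not
depend on $\rho\in(0,1]$.
\end{proof}

Every true weak or strong converse for exact recovery thus has a proof by
$\chi^2$-informativity and a uniform prior on a subset, after an
arbitrarily small relative reduction of the sample size.
Theorem~\ref{thm:slow} shows that for a function of index one, no
constant-factor reduction suffices.

\subsection{Approximate recovery: the heterogeneous binary channel}
\label{sec:approx}

In~\cite[Section~4.2]{Esp}, a vector in $\{-1,+1\}^D$ is observed through
binary symmetric channels with unequal crossover probabilities, and must be
recovered within Hamming distance $r$. Under the uniform prior $\pi_0$, a
finite Sibson order gives a strictly better exponent than Maximal Leakage.
A change of prior removes this advantage.

\begin{corollary}
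For every observation model on $\{-1,+1\}^D$ with Hamming loss, and every
$r$, there is a prior $\pi$ such that
\[
b_\cL(\pi,r+1)\le CD\,\inf_{\alpha>1}b_\alpha(\pi_0,r+1),
\]
where $C$ is a universal constant.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:same} with $N=2^D$, together with
$0<s_\NP(r+1)\le b_\alpha(\pi_0,r+1)$.
\end{proof}

In the numerical example of~\cite{Esp}, Maximal Leakage has exponent zero
under $\pi_0$. With the prior supplied here, it attains at least the
optimised Sibson exponent, which is approximately $0.0439$. The prior can
be taken to be the empirical law of a random code.

For general losses, Theorem~\ref{thm:packing} also shows a limit of the
whole hierarchy.

\begin{example}
Let $\Theta$ consist of the origin and the unit sphere in $\mathbb R^D$,
with $d(\theta,\zeta)=|\,\|\theta\|-\|\zeta\|\,|$. Observe $n$ samples from
$\mathcal N(\theta,I_D)$. Separated sets have at most two points, so
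$1-s_\NP(1)=\mathbb P\{\mathcal N(0,1)>\sqrt n/2\}$ for every $D$. Yet the
minimax failure probability tends to $1/2$ when $n=o(\sqrt D)$~\cite{IS}.
Corollary~\ref{cor:threshold} therefore does not extend to all losses.
\end{example}

\section{Conclusion}

When the prior is optimised, the metaconverse, Maximal Leakage, every
Sibson order and every nondegenerate $\nabla_2$ function certify the same
minimax quantiles, up to a factor two and a change of confidence level. For
exact recovery they all locate the true thresholds to first order.
Functions of growth index one have neither property.

Two questions remain open. We do not know whether the power $1/k$
in~\eqref{eq:weak} can be replaced by one, at the cost of a constant
depending on $k$. Nor do we know whether Theorem~\ref{thm:exact} extends to
composite hypotheses when each hypothesis may be represented by a mixture.

\appendix
\section{Proofs}\label{app}

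\subsection{Comparison with Maximal Leakage}

Fix $\pi$ and $Q$, and let $\beta$ be the largest power of a test of size
at most $L$. Enlarging $\mu$ if necessary, assume that $Q$ has a density
$q$. The Neyman--Pearson lemma gives a threshold $\gamma\in[0,\infty)$ with
\begin{equation}\label{eq:dual}
\beta=\gamma L+\int\xi\dd\pi,
\qquad
\xi(\theta):=\int(p_\theta-\gamma q)_+\dd\mu .
\end{equation}
Since $\max_Vp_\theta\le\gamma q+\sum_V(p_\theta-\gamma q)_+$, every
nonempty finite $V$ satisfies
\begin{equation}\label{eq:Lambda}
\Lambda(V)\le\gamma+\sum_{\theta\in V}\xi(\theta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
An open ball of radius $\rho/2$ contains at most one point of a
$\rho$-separated set $V$. The uniform prior on $V$ therefore has
$b_\cL=\Lambda(V)/|V|$ at that radius. In the ultrametric case this also
holds at radius $\rho$. Since $s_\NP\le s_\cL$, it remains only to prove
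the second inequality in~\eqref{eq:packing}.

Let $s>\beta$ and $v:=(s-\xi)_+$. By~\eqref{eq:dual}, there is $c\in(0,1)$
with $c\int v\dd\pi>\gamma L$. Set $A_1:=\{v>0\}$. While $A_i$ is nonempty,
choose $\theta_i\in A_i$ with $v(\theta_i)\ge c\sup_{A_i}v$, and obtain
$A_{i+1}$ by deleting the open ball of radius $\rho$ around $\theta_i$. The
chosen points are $\rho$-separated.

We claim that $\sum_iv(\theta_i)>\gamma$. This is clear if the sum is
infinite. If it is finite, every point of $A_1$ is eventually deleted, so
\[
\gamma L<c\int v\dd\pi\le\sum_iv(\theta_i)\,\pi(A_i\setminus A_{i+1})
\le L\sum_iv(\theta_i).
\]
Hence a finite initial segment $V$ satisfies $\sum_V(s-\xi)>\gamma$.
By~\eqref{eq:Lambda}, $\Lambda(V)<s|V|$. Let $s\downarrow\beta$, and take
the infimum over $Q$ and $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:same}]
Draw $m:=\lceil1/L\rceil$ independent points from $\pi$, so that
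$1\le mL\le2$. Let $\widehat\pi$ be their empirical law, with support $V$.
By~\eqref{eq:dual} and~\eqref{eq:Lambda},
$\E\Lambda(V)\le\gamma+m\int\xi\dd\pi\le m\beta$. Thus
$\Lambda(V)\le2m\beta$ with probability at least $1/2$. The probability
that some ball of radius $\rho$ contains at least $\kappa_N$ of the draws
is at most $N2^{\kappa_N}/\kappa_N!<1/2$. Some realisation therefore has
$b_\cL(\widehat\pi,\rho)\le(\kappa_N/m)\,2m\beta$. Take the infimum over
$Q$ and $\pi$.
\end{proof}

\subsection{Complete information measures}

To treat both families together, put $h(t):=f(t)/t$ if $F=f$, and
$h:=\Psi^{-1}$ if $F=\Phi$. In both cases $h$ is non-negative and
non-decreasing on $[1,\infty)$.

\begin{lemma}\label{lem:index}
If $i_-(F)>1$, there is $a>0$ such that $h(t)/t^a$ is positive and
non-decreasing for large $t$. If $i_-(F)=1$, then for all $K>1$ and
$\varepsilon>0$ the inequality
\begin{equation}\label{eq:flat}
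h(t/K)\ge(1-\varepsilon)h(t)
\end{equation}
holds for arbitrarily large $t$. If $i_+(F)=1$, it holds for all large $t$.
\end{lemma}

\begin{proof}
Let $F=f$. The case where $f$ vanishes on $[1,\infty)$ is trivial.
Otherwise $th'/h=tf'/f-1$ for large $t$, and the tangent to $f$ at $t$
gives
\[
\frac{h(t/K)}{h(t)}\ge1-(K-1)\Bigl(\frac{tf'(t)}{f(t)}-1\Bigr).
\]
These two facts prove the claims.

Let $F=\Phi$. If $\Phi(t)/t$ is bounded, then $i_\pm=1$ and $h$ has a
finite positive limit, so~\eqref{eq:flat} holds for large $t$. Otherwise
the infimum defining $h(u)$ is attained at some $t_u$, and $t_u\to\infty$
as $u\to\infty$. Moreover, $h(u)$ is a subgradient of $\Phi$ at $t_u$, and
$1/t_u$ is a supergradient of the concave function $h$ at $u$. Put
\[
\omega(u):=\frac{u}{t_uh(u)}=1-\frac{\Phi(t_u)}{t_uh(u)} .
\]
Then $uh'/h=\omega$ almost everywhere, and
$h(Ku)\le(1+K\omega(u))h(u)$. If $i_->1$, then $\liminf\omega>0$. If
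$i_+=1$, then $\omega\to0$. Finally, each large $t$ is a minimiser for
$u=t\Phi'(t)-\Phi(t)$, with $h(u)=\Phi'(t)$, and this $u$ tends to
infinity with $t$. So $i_-=1$ gives $\omega\to0$ along a sequence.
\end{proof}

\begin{lemma}\label{lem:list}
Let $\varepsilon\in(0,1/4]$, $m\ge1$ and $t:=1/L$. Suppose that some test
has power at least $1-\varepsilon$, and size at most $mL$ under every $Q$.
If
\begin{equation}\label{eq:list}
t\ge m/\varepsilon
\qquad\text{and}\qquad
h\bigl(t/(2m)\bigr)\ge(1-\varepsilon)h(t),
\end{equation}
then $b_F\ge1-3\varepsilon$.
\end{lemma}

\begin{proof}
Let $F=f$ and $u:=mL\le\varepsilon$. Convexity and $f(1)=0$ give
$(1-u)f(\varepsilon/(1-u))\ge f(\varepsilon+u)$, and $f$ is non-increasing
on $(0,1]$. By data processing, for every $Q$,
\[
D_f(P_{WX}\|\pi Q)\ge d_f(1-\varepsilon\|u)
\ge(1-\varepsilon)^2h(t)+f(3\varepsilon).
\]
Since $L\le\varepsilon\le1-3\varepsilon$, we also have
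$d_f(1-3\varepsilon\|L)\le(1-3\varepsilon)h(t)+f(3\varepsilon)$. This
proves the claim for $f$.

Let $F=\Phi$. For a test with power $p$ and size $u>0$, Jensen's inequality
gives $\E\Phi(\lambda Z_Q)\ge u\Phi(\lambda p/u)$. Minimising over
$\lambda$ yields
\begin{equation}\label{eq:amemiya-test}
\|Z_Q\|_\Phi\ge p\,h(1/u).
\end{equation}
Hence $b_\Phi\ge(1-\varepsilon)h(t/m)/h(t)\ge(1-\varepsilon)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
\emph{Sufficiency.}
Let $s:=1-\delta$ and suppose that $s_\NP(\rho)<s$.
Theorem~\ref{thm:packing} gives a $\rho$-separated set $V$ of size $M$ with
$1\le\Lambda(V)<sM$. In particular $M\ge2$. The uniform prior on $V$ has
$L=1/M$ at radius $\rho/2$. Let $Q$ have density
$\max_Vp_\theta/\Lambda(V)$. Then $0\le Z_Q\le sM$ and $\E Z_Q=1$. It
suffices to bound $b_F$ by a number $p<1$ that depends only on $s$ and $F$.

For $F=\Phi$, convexity gives
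$\E\Phi(\lambda Z_Q)\le\Phi(\lambda sM)/(sM)$. Hence
$b_\Phi\le h(sM)/h(M)$. By Lemma~\ref{lem:index}, this is at most $s^a$ for
large $M$. It is less than one for every $M$, because the infimum defining
$h(M)$ is attained.

For $F=f$, let $H(t):=(f(t)-f(0))/t\le h(t)$. This function is
non-decreasing, so $D_f(P_{WX}\|\pi Q)\le f(0)+H(sM)$. We need
$p\in(s,1)$ such that
\begin{equation}\label{eq:need}
d_f(p\|1/M)>f(0)+H(sM)\qquad\text{for all integers }M>1/s .
\end{equation}
Choose $p$ with $p(p/s)^a>1$. For large $M$ the left side is at least
$p\,h(pM)\ge p(p/s)^ah(sM)$, and $h(sM)\to\infty$. So~\eqref{eq:need} holds
for all but finitely many $M$. For each remaining $M$, the left side
increases to $f(0)+H(M)$ as $p\uparrow1$. Also $H(M)>H(sM)$, since equality
would make $f$ affine on $[0,M]$. Increasing $p$ therefore
gives~\eqref{eq:need}.

Finally, fix $p\in(0,1)$ and let $s\to0$. By Lemma~\ref{lem:index},
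$(1+h(sM))/h(pM)\to0$ uniformly in $M>1/s$. In both cases $b_F\le p$ for
small $s$. Thus one can take $\delta'\to1$ as $\delta\to1$.

\emph{Necessity.}
All the counterexamples use zero--one loss. We take $\rho\le1$, since for
larger $\rho$ every bound is trivial. If $f$ is affine on $[0,2]$, it
vanishes there. Take two parameters with the same law, so that
$s_\NP=1/2$. Every prior has $L\ge1/2$. Hence $d_f(1\|L)=0$ and $b_f=1$.

For the other cases, fix $\varepsilon\in(0,1/4]$ and let
$\Theta=\{1,\dots,M\}$. The observation is the unordered pair
$x=\{\theta,\zeta\}$, where $\zeta$ is uniform on
$\Theta\setminus\{\theta\}$. Then $\Lambda(\Theta)=M/2$, so
$\cM_\NP(1/3)=1$. Let $\pi$ be any prior, and put $t:=1/L\le M$. The test
\[
\varphi(\theta,x):=\1\{\theta\in x\}\min\{1,L/\pi(x)\}
\]
has size at most $L$ under every $Q$. It satisfies
$1-\varphi(\theta,\{\theta,\zeta\})\le\pi(\zeta)/L$, so its power is at
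least $1-t/(M-1)$. If $t\le\varepsilon(M-1)$, it follows that
$b_F\ge b_\NP\ge1-\varepsilon$.

Suppose that $t>\varepsilon(M-1)$. If $f(0)=\infty$, take $M$ so large that
this forces $\pi$ to charge at least three points. Every observation is
impossible under one of them. Hence $D_f=\infty$ for every $Q$, and
$b_f=1$. If instead $i_-(F)=1$, use Lemma~\ref{lem:index} to choose a large
$T$ with $h(\varepsilon T/8)\ge(1-\varepsilon)h(T)$, and take
$M=\lfloor T\rfloor$. Then $\varepsilon T/2\le t\le T$, so~\eqref{eq:list}
holds with $m=2$. Applying Lemma~\ref{lem:list} to the test
$\1\{\theta\in x\}$ gives $b_F\ge1-3\varepsilon$.

In either case $\cM_F(3\varepsilon)=0$. Since $\varepsilon$ is arbitrary,
the method is not complete.
\end{proof}

\subsection{Functions of growth index one}

\begin{lemma}[A special case of Otto's theorem~\cite{Otto}]\label{lem:group}
Let $E$ be a nonempty finite set and $K\ge1$ an integer. There is a finite
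group $\Gamma$, generated by elements $z_e$, $e\in E$, of order two, with
the following property. Write $\Gamma(O):=\langle z_e:e\in O\rangle$, and
let $c_O(T)$ be the number of left cosets of $\Gamma(O)$ that meet $T$. For
every partition $\mathcal O$ of $E$ and every $T\subseteq\Gamma$ with
$1\le|T|\le K$,
\begin{equation}\label{eq:forest}
\sum_{O\in\mathcal O}\bigl(|T|-c_O(T)\bigr)\le|T|-1 .
\end{equation}
\end{lemma}

\begin{proof}
We construct groups $\Gamma_B$, $B\subseteq E$, by induction on $|B|$. The
group $\Gamma_B$ has generators indexed by $B$, and those indexed by
$A\subseteq B$ generate a copy of $\Gamma_A$. Start with the trivial group
for $B=\emptyset$ and with $\mathbb Z_2$ for singletons.

For $|B|\ge2$, define a \emph{$B$-chain} as follows. Take $1\le l\le K$
nonempty proper subsets $O_1,\dots,O_l$ of $B$, with consecutive sets
disjoint. In a separate copy of the edge-labelled Cayley graph of each
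$\Gamma_{O_j}$, mark two distinct vertices as entry and exit. Glue the exit
of each piece to the entry of the next. Every vertex meets at most one edge
with a given label. Each $e\in B$ thus acts on the chain by swapping the
ends of the $e$-edges. Let $\Gamma_B$ be the group generated by these
permutations, acting from the right on the disjoint union of all
$B$-chains.

Let $\emptyset\ne A\subsetneq B$. The Cayley graph of $\Gamma_A$ is a
$B$-chain, so a word in $A$ that is trivial in $\Gamma_B$ is trivial in
$\Gamma_A$. Conversely, consider an $A$-orbit with more than one point in a
$B$-chain. It is a string of cosets of the nontrivial groups
$\Gamma_{A\cap O_j}$ in consecutive pieces. If $A\subseteq O_j$ for one of
these pieces, the adjacent pieces have no label in $A$, and the orbit is
the Cayley graph of $\Gamma_A$. Otherwise the orbit is an $A$-chain. In
both cases, words that are trivial in $\Gamma_A$ act trivially on it. This
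completes the induction.

Put $\Gamma:=\Gamma_E$. Let $2\le l\le K$ and
$g_j\in\Gamma(O_j)\setminus\{1\}$, with consecutive $O_j$ disjoint. In the
chain with entries $1$ and exits $g_j$, the product $g_1\cdots g_l$ moves
the first entry to the last exit. Hence $g_1\cdots g_l\ne1$.

Now join each point of $T$ to the pairs $(O,C)$ such that
$O\in\mathcal O$ and $C$ is its left coset of $\Gamma(O)$. A cycle in this
bipartite graph, through points $\tau_1,\dots,\tau_l,\tau_{l+1}=\tau_1$,
would give such elements $g_j=\tau_j^{-1}\tau_{j+1}$ with product one. The
graph is therefore a forest. It has $|T||\mathcal O|$ edges and
$|T|+\sum_Oc_O(T)$ vertices, which proves~\eqref{eq:forest}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
\emph{The model.}
Choose $r$ with $(1-\varepsilon^n/2)^r\le\varepsilon$. We construct finite
sets $\Theta_j$, each with involutions $\sigma_1,\dots,\sigma_j$, and
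integers $K_1<\dots<K_r$. Let $\Theta_0$ be a single point. Given
$\Theta_{j-1}$, use Lemma~\ref{lem:index} to choose $K_j$ such
that~\eqref{eq:list} holds with $m=|\Theta_{j-1}|$ for all $t\ge K_j$. Let
$\Gamma_j$ be the group of Lemma~\ref{lem:group} for $E=\Theta_{j-1}$ and
$K=K_j$. Put $\Theta_j:=\Gamma_j\times\Theta_{j-1}$. The earlier
involutions act on the second factor, and
\[
\sigma_j(g,\theta):=(gz_\theta,\theta).
\]
An $A$-orbit is an orbit of the group generated by $\sigma_i$, $i\in A$. If
$A\subseteq\{1,\dots,j-1\}$ and $O$ is the $A$-orbit of
$\theta\in\Theta_{j-1}$, then
\begin{equation}\label{eq:orbit}
\text{the $(A\cup\{j\})$-orbit of $(g,\theta)$ is }g\Gamma_j(O)\times O .
\end{equation}
The parameter space is $\Theta_r$. One observation consists of a random set
$A\subseteq\{1,\dots,r\}$, containing each index independently with
probability $\varepsilon$, together with the $A$-orbit of $\theta$. Set
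$K_{r+1}:=\infty$.

\emph{Recovery from $n$ observations is impossible.}
Let $A^\ast$ be the intersection of the $n$ random sets. All points in the
$A^\ast$-orbit of $\theta$ produce the same observations.
By~\eqref{eq:orbit}, this orbit has at least $2^{|A^\ast|}$ points.
Therefore
\[
\frac{\Lambda_n(\Theta_r)}{|\Theta_r|}\le\E\,2^{-|A^\ast|}
=(1-\varepsilon^n/2)^r\le\varepsilon .
\]

\emph{One observation gives a short list.}
For $V\subseteq\Theta_j$, let $\df(V)$ be $|V|$ minus the number of
$(A\cap\{1,\dots,j\})$-orbits meeting $V$. Fix $0\le i<r$, and let
$i\le j\le r$. Suppose that all points of $V\subseteq\Theta_j$ have the
same $\Theta_i$-component, and that $1\le|V|\le K_{i+2}$. We claim that
\begin{equation}\label{eq:def}
\E\df(V)\le\varepsilon(|V|-1).
\end{equation}
We use induction on $j$. For $j=i$, the set $V$ is a single point. For
$j>i$, let $T$ be the projection of $V$ on $\Gamma_j$, with fibres
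$V_g\subseteq\Theta_{j-1}$. If $j\notin A$, then
$\df(V)=\sum_{g\in T}\df(V_g)$.

Adding $j$ to $A$ increases $\df(V)$ by at most $|T|-1$. For $j=i+1$, this
holds because $|V|=|T|$. For $j\ge i+2$, let $O$ range over the orbits in
$\Theta_{j-1}$, and put $T_O:=\{g\in T:V_g\cap O\ne\emptyset\}$.
By~\eqref{eq:orbit}, the increase is
\[
\sum_O\bigl(|T_O|-c_O(T_O)\bigr)\le\sum_O\bigl(|T|-c_O(T)\bigr)\le|T|-1,
\]
where~\eqref{eq:forest} applies because $|T|\le K_{i+2}\le K_j$. It follows
that
\[
\E\df(V)\le\varepsilon\sum_{g\in T}(|V_g|-1)+\varepsilon(|T|-1)
=\varepsilon(|V|-1),
\]
which proves~\eqref{eq:def}.

Now let $V\subseteq\Theta_r$ be any nonempty set with $|V|\le K_{i+2}$.
Split it into classes according to the $\Theta_i$-component. From each
class that meets the observed orbit, keep the first point of the
intersection in a fixed order. This gives a list $\mathcal D_V(x)$ of at
most $|\Theta_i|$ points. By~\eqref{eq:def}, the list contains a uniformly
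drawn true parameter in $V$ with probability at least $1-\varepsilon$.

\emph{No prior gives a useful bound.}
We may take $\rho\le1$. Let $\pi$ be any prior, and put $t:=1/L$, so that
$t\pi(\theta)\le1$ for all $\theta$. There is a random set $V$ with
$|V|\le\lceil t\rceil$ and $\mathbb P\{\theta\in V\}=t\pi(\theta)$. To
obtain it, lay intervals of lengths $t\pi(\theta)$ end to end, and select
those hit by a uniformly shifted copy of $\mathbb Z$. Let $i\ge0$ be the
least index with $t\le K_{i+2}$. On the support of $\pi$, define
\[
\varphi(\theta,x):=\frac{\mathbb P\{\theta\in\mathcal D_V(x)\}}{t\pi(\theta)}\in[0,1].
\]
This test has size at most $|\Theta_i|L$ under every $Q$, and power at
least $(1-\varepsilon)\E|V|/t=1-\varepsilon$. If $i=0$, then
$b_F\ge b_\NP\ge1-\varepsilon$. If $i\ge1$, then $t>K_{i+1}$. The choice of
$K_{i+1}$ and Lemma~\ref{lem:list} give $b_F\ge1-3\varepsilon$. With more
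observations, apply the same test to the first one.
\end{proof}

\end{document}
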